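# The Guaranteed Multiplexing Gain of Near Video on Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M$ staggered copies of an $N$-picture movie that share a constant-bit-rate channel and one buffer. We ask how large the buffer must be for the lexicographically optimal bit allocation of the multiplex to be no worse than that of a single copy. Suppose that the buffer fullness of the single copy varies by at most $W$ bits overall and $W/K$ bits per picture. Suppose also that consecutive copies must start at most $(1+\varepsilon)N/M$ pictures apart, where $0\le\varepsilon\le1/2$. If $r=N/(MK)\ge\max\{16,\log^7M\}$, we show that the worst-case buffer requirement, beyond one picture interval of channel data, is
$$\Theta\Big(W\min\Big\{M,\sqrt{M(1/\varepsilon+\log r)}\Big\}\Big).$$
Suitable starting times can be found in randomized polynomial time. For $16\le r<\log^7M$, our bounds differ by a factor $O(\sqrt{\log\log M})$.

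**Keywords**

near video on demand, statistical multiplexing, lexicographic bit allocation, discrepancy, random convolution

## 1 Introduction

Independent video streams rarely need many bits at the same moment, so they can share a buffer much smaller than the sum of their separate buffers. In near video on demand (NVOD), however, the streams are shifted copies of one movie. The server controls only the shifts, and it must keep them nearly evenly spaced so that no viewer waits long.

Hoang, Linzer, and Vitter [1, Section 7.2] single out NVOD as an application of their lexicographic framework. For given starting times, they reduce the multiplex to a single-stream allocation problem. This leaves a prior question: how much multiplexing gain can be *guaranteed* for every movie, and at what cost in waiting time?

Even spacing guarantees no gain, since the movie may have the same period as the schedule. In this paper, we determine the effect of letting the longest wait exceed the even spacing by a fraction $\varepsilon\le1/2$. Let $r$ be the spacing between copies, measured in units of the time that one stream needs to traverse its buffer. For $r\ge\max\{16,\log^7M\}$, the guaranteed reduction in buffer space per stream is a factor of order
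$$1+\sqrt{\min\{\varepsilon M,\;M/\log r\}}.$$
Up to a constant factor, $\varepsilon M$ is the number of *spare* streams, those beyond the number needed to meet the waiting time. Thus the gain is the square root of the number of spare streams, until it saturates at a slack of order $1/\log r$.

In Section 3, we set up the problem and state the main theorem. In Section 4, we give a scheduling algorithm, and in Section 5 we construct movies that are hard for all schedules at once. In Section 6, we consider longer waits and smaller buffers.

## 2 Previous Work

In [2], the starting times of MPEG streams are chosen to reduce bandwidth. Streams are described by envelopes that reflect the periodic pattern of picture types, and an optimal schedule is given for identical envelopes. The approach is extended in [3]. In [4], smoothing, buffering, and prefetching are studied for periodic broadcast of variable-bit-rate video. In [5], the aggregate rate of given streams is smoothed lexicographically. We know of no earlier worst-case trade-off between waiting time and buffer size for arbitrary movies.

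The closest general bound is the approximate Carathéodory theorem of Reis and Rothvoss [6, Corollary 5], which builds on [7, 8, 9]. Applied to the shifts of a movie, it gives a buffer requirement of $O(W\sqrt{M\log(2N/M)})$ but does not control the waits. The lower bounds in [6] use matrices with independent entries and do not apply to shifts of one sequence. Our algorithm attains the same order with waits only a factor $1+O(1/\log(N/M))$ above the minimum. Its rounding lemma combines the halving method of [6, 8] with chaining as in [10]. Its initial layout is a form of systematic sampling [11].

In [12], uniform $\ell_2$ bounds are proved for random convolutions. In [13], a random convolution is shown to spread every sufficiently sparse vector over a constant fraction of the coordinates. We need such a statement for windowed convolutions with rescaled rows, and we prove one in Lemma 5.3. We also use Rudin–Shapiro polynomials [14], Cassels's positivity argument [15], and standard facts on trigonometric polynomials [16].

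## 3 Staggering Framework

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, logarithms are natural unless marked, and $\operatorname{osc}x=\max x-\min x$.

### 3.1 Buffer Constraints

A movie of $N$ pictures plays in a loop. An *encoding* assigns $b_i\ge0$ bits to picture $i\in\mathbb Z_N$, with mean $R$. If $R$ bits arrive per picture interval, the buffer fullness just before picture $i$ is removed satisfies
$$x(i+1)=x(i)+R-b_i.$$
We call $x$ the *trace* and $\operatorname{osc}x$ the *swing*. The constraints $b_i\le x(i)\le B_{\rm VBV}$ of [1] are equivalent to $R\le x\le B_{\rm VBV}$. With a free choice of initial fullness, the least legal buffer is therefore $R+\operatorname{osc}x$.

**Definition 3.1** For $K\ge1$, a *$(W,K)$-encoding* is one with $\operatorname{osc}x\le W$ and $|b_i-R|\le W/K$ for all $i$.

Every encoding that is legal for a buffer of size $R+W$ is a $(W,1)$-encoding.

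**Definition 3.2** For an integer $D\ge N/M$, a *$D$-schedule* is a cyclically ordered list of $M$ offsets $\tau_k\in\mathbb Z_N$, not necessarily distinct, in which consecutive offsets are at most $D$ apart.

As in [1], the copies share one buffer and a channel of rate $MR$. The multiplex has trace $x_\tau(t)=\sum_kx(t-\tau_k)$, so it needs a buffer of size $MR+\operatorname{osc}x_\tau$.

### 3.2 Buffer Ratio

**Definition 3.3** The *buffer ratio* $\rho=\rho(N,M,D,K)$ is the supremum, over $(W,K)$-encodings, of the minimum of $\operatorname{osc}x_\tau/W$ over $D$-schedules.

In [1], picture $i$ produces $f_i(q)$ bits at quantization scale $q$, where $f_i$ is strictly decreasing. Allocations are compared lexicographically after sorting their scales in decreasing order. In the multiplex, each copy may have its own $N$-periodic allocation. We call the multiplex *no worse* than a single stream if it has a legal allocation that is lexicographically at most $M$ repetitions of the single-stream optimum.

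**Lemma 3.1** *Consider movies whose optimal allocation for rate $R$ and buffer $R+W$ is a $(W,K)$-encoding. With a shared buffer of size $MR+\rho W$, each has a $D$-schedule whose multiplex is no worse than a single stream. No smaller coefficient than $\rho$ has this property.*

**Proof:** For the first claim, give every copy the single-stream optimum.

For the second, let $\rho'<\rho$, and take an encoding for which every $D$-schedule has swing above $\rho'W$. Adding a constant, we may assume that all $b_i>0$. Let $f_i(q)=2b_i/(1+q)$. The constant scale 1 is legal for a single stream and hence optimal [1, Lemma 3.1]. A multiplex that is no worse has all scales at most 1. Its bit budget then forces all scales to equal 1, so it does not fit in a buffer of size $MR+\rho'W$. □

### 3.3 Main Result

Write $D=(1+\varepsilon)N/M$ and $r=N/(MK)$, with the convention $1/0=\infty$.

**Theorem 3.1** *Let $0\le\varepsilon\le1/2$ and $r\ge16$. Then*
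$$\min\{M,\sqrt{M/\varepsilon}\}\;\lesssim\;\rho\;\lesssim\;\min\big\{M,\sqrt{M(1/\varepsilon+\log r)}\big\}.$$
*If also $r\ge\log^7M$, the upper bound is tight up to a constant factor.*

This combines Theorems 4.1, 5.1, and 5.2. We assume $0\le\varepsilon\le1/2$ and $r\ge16$ throughout Sections 4 and 5.

## 4 Scheduling Analysis and Algorithm

We begin with some intuition. Divide the movie into $M$ intervals of length about $D$ and put one offset in each. The position of the offset within its interval may increase sharply from one interval to the next only where we have spent a spare stream. A small increase costs only a fraction of a spare stream. We therefore choose the positions one binary digit at a time, letting finer digits change more often. The digits not yet chosen smooth the trace, and this keeps $\log r$ from multiplying $1/\varepsilon$.

### 4.1 Analysis

We use the following theorem of Lovett and Meka [9]. Let $v_j\in\mathbb R^n$ and $z_0\in[-1,1]^n$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then there is $z\in[-1,1]^n$ with $|\langle z-z_0,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and with at least half of its coordinates within $\eta$ of $\pm1$. It can be found in randomized time polynomial in the input size and $1/\eta$.

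**Lemma 4.1 (Rounding)** *Let $m,\Lambda\ge1$, and let $\mathcal X$ be a family of functions $\mathbb Z_N\to[-1,1]$. Suppose that for each $0<\delta\le1$, there is a partition of $\mathbb Z_N$ into at most $\Lambda m/\delta^2$ classes, on each of which every member of $\mathcal X$ varies by at most $\delta$. Given at most $m$ random members $X_k$ of $\mathcal X$, we can choose a realization $x_k$ of each so that*
$$\Big\|\sum_k(x_k-\mathbb EX_k)\Big\|_\infty\lesssim\sqrt{m\log2\Lambda}.$$

**Proof:** We first show that any $n$ differences $d_1,\dots,d_n$ of members of $\mathcal X$ have signs with
$$\Big\|\sum_l\pm d_l\Big\|_\infty\lesssim\sqrt{n\log(2+\Lambda m/n)}.\tag{1}$$
Write $d(t)=(d_l(t))_l$. For $0\le j\le J=\lceil\log_2n\rceil$, choose class representatives for $\delta=2^{-j}$. Given $t$, let $t_J$ represent $t$ at level $J$, and let $t_{j-1}$ represent $t_j$ at level $j-1$. Up to an error of $2/n$ per entry, $d(t)$ is the sum of $d(t_0)$ and the vectors $d(t_j)-d(t_{j-1})$. Level $j$ contributes at most $\Lambda m4^j$ distinct vectors, with entries at most $4\cdot2^{-j}$ in absolute value.

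When $n'$ signs remain undecided, apply the Lovett–Meka theorem to those coordinates, with $\eta=1/(2n)$ and the level-$j$ threshold
$$c_j=4\sqrt{\log\big(32\cdot8^j(1+\Lambda m/n')\big)}.$$
This decides half of the remaining signs, with error $O(\sqrt{n'\log(2+\Lambda m/n')})$ at every $t$. Summing over the rounds and rounding to $\pm1$ proves (1).

Now replace each $X_k$ by a list of $2^h$ samples whose mean is uniformly within $1/m$ of $\mathbb EX_k$. By Hoeffding's inequality, $2^h\lesssim m^2\log(2mN)$ suffices. Pair the entries within each list, and use (1) to keep one entry of each pair. Passing from lists of length $2^{j+1}$ to lists of length $2^j$ changes the sum of the means by $O(2^{-j}\sqrt{m2^j\log2\Lambda})$. The sum over $j\ge0$ has the required order. □

Center and scale the trace to obtain $F$ with $|F|\le1$ and $|F(t+1)-F(t)|\le2/K$. For a measure $\lambda$ on the circle $\mathbb R/N\mathbb Z$, put
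$$(F*\lambda)(t)=\int F(t-\lfloor y\rfloor)\,d\lambda(y),\qquad t\in\mathbb Z_N.$$
For probability measures $\lambda$, all these functions vary by at most $\delta$ on the classes of a partition into at most $3Mr/\delta$ intervals. Rounding $m\le M$ such functions therefore incurs an error of
$$O\big(\sqrt{m\log(6Mr/m)}\big)=O\big(\sqrt{M\log r}\big).\tag{2}$$

### 4.2 Scheduling Algorithm

Every schedule has swing at most $MW$. If $\varepsilon M\le1000$, the offsets $\lfloor kN/M\rfloor$ therefore suffice. Otherwise, let
$$I=\lceil\log_2(2/\varepsilon)\rceil,\qquad m_i=\Big\lfloor\frac{2^{i/2}\varepsilon N}{40D}\Big\rfloor\quad(1\le i\le I).$$
Then $m_i\asymp2^{i/2}\varepsilon M$ and $20\le m_i\le N/(20D)$.

#### 4.2.1 Digit Algorithm

1. For each $i$, divide the circle into $m_i$ equal arcs and choose one *marker of level $i$* in each. To choose them, let $z$ be uniform in its arc, let $\lambda_z$ be the uniform probability measure on $[z-2D,z+2D]$, and apply Lemma 4.1 to the functions $F*\lambda_z$.

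2. Let each marker of level $i$ contribute $2^{1-i}$ to a function $\beta$ at all points within distance $2D$ of it. Put $\varphi=(1+\gamma+\beta)/D$, where the constant $\gamma$ makes the total mass $M$. Let $V(y)=\int_0^y\varphi$, and define *stratum* $k$ as $V^{-1}[k,k+1)$, with $k$ taken modulo $M$.

3. Place a *cut of level $i$* after each stratum that contains a marker of level $i$. The cuts of levels at most $i$ divide the strata into *$i$-blocks*.

4. Let $y_k=V^{-1}(k+u_k)$, where $u_k$ is initially uniform in $[0,1)$. For $i=1,\dots,I$, fix the $i$th binary digit of every $u_k$, using one value throughout each $i$-block. Let $\mu_i$ be the sum of the distributions of the $y_k$ when $i$ digits are fixed. The digits are chosen by applying Lemma 4.1 to the contributions of the $i$-blocks to $F*\mu_i$, with both digit values equally likely.

5. Fix the remaining digits by applying Lemma 4.1 to the $M$ functions $F(\cdot-\lfloor y_k\rfloor)$. Output $\tau_k=\lfloor y_k\rfloor$.

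#### 4.2.2 Correctness of Digit Algorithm

The mass of $\beta/D$ is $\sum_im_i2^{3-i}\le\varepsilon N/(2D)$. Since $M=(1+\varepsilon)N/D$, we have $\varepsilon/2\le\gamma\le\varepsilon$. A point is within $2D$ of at most two markers of each level, so $\beta\le4$. Hence $1/D\le\varphi\le6/D$, and every stratum has length between $D/6$ and $D$.

**Lemma 4.2** *The output is a $D$-schedule.*

**Proof:** The $\varphi$-mass between $y_k$ and $y_{k+1}$ is $1+u_{k+1}-u_k$. There are two cases.

**Case 1.** No cut separates the two strata. Then $u_k$ and $u_{k+1}$ share $I$ digits, so the mass is at most $1+2^{-I}\le1+\gamma$. The density is at least $(1+\gamma)/D$.

**Case 2.** The least level of a cut between them is $i$. Then $u_k$ and $u_{k+1}$ share $i-1$ digits, so the mass is at most $1+2^{1-i}$. Both strata lie within $2D$ of a marker of level $i$, so the density there is at least $(1+2^{1-i})/D$.

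In both cases $y_{k+1}-y_k\le D$. Taking floors preserves this because $D$ is an integer. □

An $i$-block has length at most $2N/m_i+D\le3N/m_i$. It thus contains at most $a_i=18N/(Dm_i)$ strata. The next lemma shows that its contribution changes little under a shift by $D$, as well as under a short shift.

**Lemma 4.3** *Let $\psi$ be the density of $\mu_i$ restricted to an $i$-block, for either value of the $i$th digit. For all integers $j$ and $s$,*
$$\|\psi(\cdot+jD+s)-\psi\|_1\lesssim2^i\big(|j|+a_i|s|/D\big).$$

**Proof:** Let $\mathcal B$ be the block. Then $\psi=2^i\varphi\,\mathbf 1_{\mathcal B}\,\chi(V)$, where $\chi$ is the 1-periodic indicator of an interval of length $2^{-i}$.

Let $\Omega$ be $\mathcal B$ extended by $2D$ on both sides. Its length is at most $4N/m_1\lesssim D/\varepsilon$, so it is affected by $O(2^{l/2})$ markers of level $l$. Summing over $l$, we obtain
$$\operatorname{Var}_\Omega\beta\lesssim1,\qquad\int_\Omega(\gamma+\beta)\lesssim D,\tag{3}$$
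where Var denotes total variation. Since $\chi(V)$ jumps twice per stratum, $\operatorname{Var}\psi\lesssim2^ia_i/D$. This bounds the effect of the shift by $s$.

It remains to show that a shift by $D$ changes $\psi/2^i$ by $O(1)$ in $L^1$. We shift one factor at a time. Shifting $\varphi$ costs at most $D\operatorname{Var}_\Omega\varphi\lesssim1$. Shifting $\mathbf 1_{\mathcal B}$ costs at most $2D\cdot6/D$. For the last factor, write
$$V(y+D)=V(y)+1+\eta(y),\qquad\eta(y)=\frac1D\int_y^{y+D}(\gamma+\beta).$$
Let $\eta_k$ be the supremum of $\eta$ on stratum $k$. Within this stratum, $\chi(V)$ changes on a set of $\varphi$-mass at most $2\eta_k$. Strata have length at least $D/6$, so the ranges of integration for different $k$ have bounded overlap. By (3), the sum of $\eta_k$ over the block is $O(1)$. □

**Theorem 4.1** *Every $(W,K)$-encoding has a $D$-schedule with*
$$\operatorname{osc}x_\tau\lesssim W\min\big\{M,\sqrt{M(1/\varepsilon+\log r)}\big\}.$$

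**Proof:** In Step 1, the expected contribution of each level is constant in $t$. Since $\mu_0$ has density $\varphi$, (2) shows that $F*\mu_0$ differs from a constant by $\sum_i2^{3-i}O(\sqrt{M\log r})=O(\sqrt{M\log r})$.

In round $i$ of Step 4, divide each block's contribution by $a_i$, so that it takes values in $[-1,1]$. Write times as $jD+s$ with $0\le s<D$. Partition them into rectangles of width $c\delta a_i2^{-i}$ in $j$ and $c\delta D2^{-i}$ in $s$, for a small constant $c$. By Lemma 4.3, each scaled contribution varies by at most $\delta$ on a rectangle. There are $O(4^im_i/\delta^2)$ rectangles and $O(m_i)$ blocks. Lemma 4.1 gives
$$\|F*(\mu_i-\mu_{i-1})\|_\infty\lesssim a_i\sqrt{im_i}\lesssim2^{-i/4}\sqrt{iM/\varepsilon}.$$
These errors sum to $O(\sqrt{M/\varepsilon})$. By (2), Step 5 adds $O(\sqrt{M\log r})$. □

#### 4.2.3 Time Complexity

Lemma 4.1 is invoked $2I+1=O(\log N)$ times. Each invocation uses lists of polynomial length and $O(\log^2N)$ calls to the Lovett–Meka algorithm. All densities are piecewise constant with $O(M)$ pieces. The expected number of arithmetic operations is therefore polynomial in $N$.

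## 5 Lower Bound Analysis

The two terms in Theorem 3.1 have different causes. A nearly even schedule must resonate somewhere in a narrow band of frequencies, and one movie can excite the whole band. This gives the term $1/\varepsilon$. For the term $\log r$, we let different parts of the movie oscillate at widely separated frequencies. Whatever the schedule, there is then a moment at which their contributions add up.

### 5.1 Reduction to Trigonometric Polynomials

Write $e(\theta)=e^{2\pi\sqrt{-1}\,\theta}$ and $\theta_k=\tau_k/N$.

**Lemma 5.1** *Let $\Psi$ be a real trigonometric polynomial with mean zero, $|\Psi|\le1$, and degree at most $Mr/(2\pi)$. Let $H(\theta)=\sum_k\Psi(\theta-\theta_k)$. If $\|H\|_\infty\ge h$ for every $D$-schedule, then $\rho\ge h/4$.*

**Proof:** Take $x(i)=(W/2)\Psi(i/N)$. By Bernstein's inequality, its increments are at most $W/(2K)$ in absolute value. It is thus the trace of a $(W,K)$-encoding for any $R\ge W/K$. Bernstein's inequality also gives $|H|\ge\|H\|_\infty/2$ at the point $i/N$ nearest to a maximum of $|H|$. The values $H(i/N)$ have mean zero, so $\operatorname{osc}x_\tau\ge W\|H\|_\infty/4$. □

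### 5.2 The Cost of Short Waits

Let $S(\nu)=\sum_ke(\nu\theta_k)$.

**Lemma 5.2** *There is an integer $w$, depending only on $M$ and $\varepsilon$, with $0\le w<M$ and $w\lesssim\varepsilon M$, such that every $D$-schedule satisfies*
$$\sum_{|\nu|\le w}|S(M+\nu)|^2\ge M^2/4.$$

**Proof:** Let $\varepsilon_0>0$ be a small constant, fixed in Case 2.

**Case 1: $\varepsilon>\varepsilon_0$.** Take $w=M-1$. The Fejér kernel is nonnegative, so keeping only the diagonal terms gives
$$\sum_{|\nu|<2M}\Big(1-\frac{|\nu|}{2M}\Big)|S(\nu)|^2\ge2M^2.$$
Subtracting $|S(0)|^2=M^2$ and halving proves the claim. This case does not use the bound on the gaps.

**Case 2: $\varepsilon\le\varepsilon_0$.** Let $\Delta_k=\theta_{k+1}-\theta_k$ be the cyclic gaps. The numbers $M\Delta_k-1$ sum to zero and are at most $\varepsilon$. Hence $\sum_k|M\Delta_k-1|\le2\varepsilon M$. Let $u$ equal $e(M\theta_k)$ on $[\theta_k,\theta_{k+1})$. Then $\operatorname{Var}u\le4\pi\varepsilon M$.

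Convolve $u$ with a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree at most $w$ with integral 1 and first absolute moment $O(1/(w+1))$. The result $P$ satisfies
$$|P|\le1,\qquad\operatorname{Var}P\le\operatorname{Var}u,\qquad\|u-P\|_1\lesssim\frac{\varepsilon M}{w+1}.$$
Put $d_k=|e(M\theta_k)-P(\theta_k)|\le2$. Then $\Delta_kd_k$ is at most the integral of $|u-P|$ over gap $k$, plus $\Delta_k$ times the variation of $P$ on that gap. Therefore
$$\sum_kd_k\le\sum_kM\Delta_kd_k+4\varepsilon M\lesssim\frac{\varepsilon M^2}{w+1}+\varepsilon M.$$
Take $w=\lfloor C\varepsilon M\rfloor$ with $C$ large, and then take $\varepsilon_0$ small. This makes $w<M$ and $\sum_kd_k\le M/2$. By the Cauchy–Schwarz inequality and $\|P\|_2\le1$,
$$\frac M2\le\Big|\sum_k\overline{P(\theta_k)}\,e(M\theta_k)\Big|\le\Big(\sum_{|\nu|\le w}|S(M+\nu)|^2\Big)^{1/2}.\qquad\square$$

**Theorem 5.1** *We have $\rho\gtrsim\min\{M,\sqrt{M/\varepsilon}\}$.*

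**Proof:** By [14], there are signs $s_\nu$ such that
$$\Psi(\theta)=\frac1{5\sqrt{2w+1}}\operatorname{Re}\sum_{|\nu|\le w}s_\nu e\big((M+\nu)\theta\big)$$
satisfies $|\Psi|\le1$. It has mean zero and degree less than $2M\le Mr/(2\pi)$. By Parseval's identity and Lemma 5.2, $\|H\|_2^2\gtrsim M^2/(1+\varepsilon M)$. Now apply Lemma 5.1. □

### 5.3 The Cost of a Long Movie

A direct union bound over schedules does not give the logarithmic term for large $M$. An evenly spaced schedule, for example, produces only $N/M$ distinct values of the trace. The next lemma provides a substitute. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $A[t]$ for row $t$.

We use the following consequence of [12, Theorem 3.1 and (2.1)]. Let a set of matrices have radii $d$ and $d_F$ in the two norms and operator-norm covering numbers $\mathcal N(u)$. Let $\gamma_*=\int_0^d\sqrt{\log\mathcal N(u)}\,du$. If $\zeta$ has independent, centered, $L$-subgaussian entries of variance 1, then with probability at least $0.9$,
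$$\sup_A\big(\|A\zeta\|_2^2-\|A\|_F^2\big)\le C_L(\gamma_*+d)(\gamma_*+d_F).\tag{4}$$

**Lemma 5.3** *For each $0<\kappa\le1$, there are $c_\kappa,C_\kappa>0$ with the following property. Let $\Gamma\ge1$, $n\ge3$, and $n\ge C_\kappa\Gamma^2\log^4n$. Let $\mathcal A$ be a set of real $n\times n$ matrices such that:*

1. *Each $A\in\mathcal A$ has rows of Euclidean norm at most 1, $\|A\|_F^2\ge\kappa n$, and $\|A\|\le\Gamma$.*
2. *For $0<u\le\Gamma$, the set $\mathcal A$ contains an operator-norm $u$-net of size at most $\exp(\Gamma^2/u^2)$.*

*Then some $\xi\in[-1,1]^n$ satisfies $\|A\xi\|_1\ge c_\kappa n$ for all $A\in\mathcal A$.*

**Proof:** Put $\delta=(\Gamma^2/n)^{1/4}$, $J=\lceil\log_2\sqrt n\rceil$, and $u_l=2^{-l}\Gamma$. Thus $\Gamma=\delta^2\sqrt n$ and $u_J\le\delta^2$. By choosing $C_\kappa$ large, we can make $J\delta$ as small as we wish. We first prove the bound for a standard Gaussian vector $g$ and then truncate $g$.

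**Decomposition.** Fix nets at the radii $u_0,\dots,u_J$. For $A\in\mathcal A$, let $A_l$ be a net point within $u_l$ of $A$. There are at most $\exp(2\cdot4^l)$ chains $(A_0,\dots,A_l)$.

Let $L_l$ be spanned by the right singular vectors of $A_j$ with singular value above $u_j/\delta$, for all $j\le l$. Since $\|A_j\|_F^2\le n$, we have $\dim L_l\le2\cdot4^l/\delta^2$. Let $\Pi_l$ project onto $L_l\cap L_{l-1}^\perp$, where $L_{-1}=0$, and let $\Pi$ project onto $L_J^\perp$. Put $B_l=A_l\Pi_l$ and $B=\sum_lB_l$. The matrix $B_l$ depends only on the chain up to $l$, and
$$\|B_l\|\le\|A_{l-1}\Pi_l\|+\|A_l-A_{l-1}\|\le5u_l/\delta.\tag{5}$$
The final bound also holds for $l=0$. Moreover,
$$A-B=\sum_l(A-A_l)\Pi_l+A\Pi,\qquad\|A\Pi\|\le2\delta.$$
By Gaussian concentration and a union bound, with probability at least $0.9$ we have $\|g\|_2\le4\sqrt n$ and $\|\Pi_lg\|_2\lesssim2^l/\delta$ for all chains. Also $\|\Pi_l\|_F\lesssim2^l/\delta$. Since $u_l2^l/\delta=\delta\sqrt n$, every $A$ then satisfies
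$$\|(A-B)g\|_2+\|A-B\|_F\lesssim J\delta\sqrt n.\tag{6}$$

**A submartingale.** For an auxiliary standard normal variable $Z$, define
$$U(y,v)=\mathbb E\big|y+\sqrt{(1-v)_+}\,Z\big|,\qquad Y_l=\frac1n\sum_tU\Big(\sum_{j\le l}(B_jg)_t,\ \sum_{j\le l}\|B_j[t]\|_2^2\Big).$$
Then $Y_{-1}=\sqrt{2/\pi}$. For a fixed chain, the vectors $\Pi_lg$ are independent. We have $v'+(1-v-v')_+\ge(1-v)_+$ for $v'\ge0$, and $\mathbb E|y+\sigma Z|$ increases with $\sigma$. It follows that
$$\mathbb E[Y_l\mid\Pi_0g,\dots,\Pi_{l-1}g]\ge Y_{l-1}.$$
By (5), $Y_l$ is Lipschitz in $\Pi_lg$ with constant $\|B_l\|/\sqrt n\le5\delta2^{-l}$. Hence $Y_l<Y_{l-1}-20\delta$ has probability at most $\exp(-8\cdot4^l)$. This event depends only on the chain up to $l$. By a union bound, with probability at least $0.9$ every chain has $Y_J\ge\sqrt{2/\pi}-O(J\delta)$.

The rows $B_l[t]$ are orthogonal for different $l$, so the second argument of $U$ in $Y_J$ is $\|B[t]\|_2^2$. Furthermore,
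$$\sqrt{(1-\|B[t]\|_2^2)_+}\le1-\tfrac12\|A[t]\|_2^2+\|A[t]-B[t]\|_2.$$
Together with (6), this gives
$$Y_J\le\|Ag\|_1/n+\sqrt{2/\pi}\,(1-\kappa/2)+O(J\delta).$$
Therefore $\|Ag\|_1\ge\kappa n/3$ for all $A\in\mathcal A$.

**Truncation.** Write $g=g'+g''$, where $g'$ is $g$ clipped to $[-a,a]$ in each coordinate. Choose $a=a(\kappa)$ so that the entries of $g''$ have variance $(\kappa/12)^2$. Apply (4) to $12g''/\kappa$ and the finest net, for which $\gamma_*\lesssim J\Gamma$. With probability at least $0.9$, every $A_J$ satisfies
$$\|A_Jg''\|_2^2\le(\kappa/12)^2n+O_\kappa(J\delta^2n).$$
Also $\|(A-A_J)g''\|_2\le4\delta^2\sqrt n$. Thus $\|Ag''\|_1\le\sqrt n\,\|Ag''\|_2\le\kappa n/6$. The three events occur together with positive probability, and we take $\xi=g'/a$. □

We now build a short piece of a movie whose shifts no schedule can cancel. Let
$$\Phi(\theta)=\Big(\frac{\sin\pi n\theta}{n\sin\pi\theta}\Big)^2.$$
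This polynomial has degree $n-1$, and $\sum_{i\in\mathbb Z_n}\Phi(\theta-i/n)=1$. It is at least $4/\pi^2$ for $|\theta|\le1/(2n)$ and at most $(2n\theta)^{-2}$ for $|\theta|\le1/2$.

**Lemma 5.4** *Let $1\le p\le M$, and let $n\ge3$ be a multiple of $p$ with $n\ge CMp^2\log^6n$, where $C$ is a large constant. There are $\xi_i\in[-1,1]$ such that $G(\theta)=\sum_{0\le i<n/p}\xi_i\Phi(\theta-i/n)$ satisfies*
$$\frac1n\sum_{s\in\mathbb Z_n}\Big|\sum_kc_kG(s/n-\theta_k)\Big|\gtrsim\sqrt{M/p}$$
*for every $D$-schedule and all complex $c_k$ of modulus 1.*

**Proof:** Put $v(i)=\sum_kc_k\Phi(i/n-\theta_k)$, so that $\|v\|_1\le M$. The inner sum in the lemma is $(T_v\xi)_s$, where $T_v(s,i)=v(s-i)$ for $0\le i<n/p$ and the other columns of $T_v$ are zero.

**Large entries.** All gaps are at most $3/(2M)$ and they sum to 1. Hence at most $5M/14$ gaps are shorter than $1/(10M)$. So at least $M/4$ offsets are *isolated*, meaning at distance at least $1/(10M)$ from all others.

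For isolated $k$, let $i_k/n$ be the grid point nearest to $\theta_k$. The decay of $\Phi$ and the separation of the isolated offsets give
$$\sum_{k'}\ \sum_{k\ne k',\ k\text{ isolated}}\Phi(i_k/n-\theta_{k'})\lesssim M(M/n)^2.$$
Thus $|v(i_k)|\ge0.3$ for at least $M/5$ isolated offsets. Replacing $v$ by its real or imaginary part does not increase $|(T_v\xi)_s|$. It therefore suffices to treat real $v$ with $\|v\|_1\le M$ that have $|v(i)|\ge1/5$ on at least $M/10$ indices, pairwise at least $n/(20M)$ apart.

Let $\sigma(s)=\|T_v[s]\|_2$ and $\sigma_0=\sqrt{M/p}$. A window of length $n/p$ contains at least $M/(10p)$ of these indices on average, and never more than $21M/p$. Hence $\sigma(s)\gtrsim\sigma_0$ for a constant fraction of all $s$.

**Row scaling.** Divide $\mathbb Z_n$ into $p$ intervals of length $n/p$. For $s$ in one interval, split the window ending at $s$ at the left end of that interval. This writes $\sigma(s)^2=\alpha(s)+\alpha'(s)$, with $\alpha$ nonincreasing and $\alpha'$ nondecreasing. Let $\tilde\sigma(s)$ be the least number $2^j\sigma_0$, with $j\ge0$ an integer, that is at least $\sqrt{2\max\{\alpha(s),\alpha'(s)\}}$. Then
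$$\sigma\le\tilde\sigma\le\max\{\sigma_0,3\sigma\}.$$
On each interval, $\tilde\sigma$ is the maximum of two monotone sequences with $O(\log n)$ possible values. As $v$ varies, there are thus only $\exp(O(p\log^2n))$ functions $\tilde\sigma$.

Let $\mathcal A$ consist of the matrices $\operatorname{diag}(1/\tilde\sigma)T_v$. Their rows have norm at most 1, their squared Frobenius norms are at least $\kappa n$ for an absolute $\kappa>0$, and their operator norms are at most $M/\sigma_0=\sqrt{Mp}$.

**Covering numbers.** We use Maurey's sampling argument. The norm $\|T_v-T_{v'}\|$ is at most the largest modulus of the unnormalized discrete Fourier transform of $v-v'$. The vector $v$ is a convex combination of the $2n$ signed coordinate vectors of length $M$. By Hoeffding's inequality, some average $v'$ of $m$ of these has $\|T_v-T_{v'}\|\lesssim M\sqrt{(\log n)/m}$. There are at most $(2n)^m$ such averages. For $u\le2\sqrt{Mp}$, the logarithm of the size of a $u$-net of $\mathcal A$ is therefore
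$$O\big(Mp\,u^{-2}\log^2n+p\log^2n\big)=O\big(Mp^2u^{-2}\log^2n\big).$$
For larger $u$, one point suffices. Lemma 5.3 applies with $\Gamma^2\asymp Mp^2\log^2n$. Since $\tilde\sigma\ge\sigma_0$, it gives $\|T_v\xi\|_1\gtrsim n\sigma_0$. □

**Theorem 5.2** *If $r\ge\log^7M$, then $\rho\gtrsim\min\{M,\sqrt{M\log r}\}$.*

**Proof:** Theorem 5.1 gives $\rho\gtrsim\sqrt M$, so we may assume that $r$ exceeds a large constant. Let $p=\min\{M,\lfloor(\log r)/10\rfloor\}$. Take $G$ from Lemma 5.4 with $n\asymp Mp^2\log^6(3M)$, and define
$$\Psi(\theta)=\sum_{j=0}^{p-1}G(\theta-j/p)\cos(2\pi\omega_j\theta),\qquad\omega_j=16n3^j.$$
The $p$ shifts of $G$ use disjoint sets of translates of $\Phi$, so $|\Psi|\le1$. The mean of $\Psi$ is zero because $\omega_j>n$. Its degree is
$$O(3^pn)=O\big(Mr^{0.11+6/7}\log^2r\big),$$
which is at most $Mr/(2\pi)$ for large $r$.

For any $D$-schedule, $H(\theta)=\operatorname{Re}\sum_je(\omega_j\theta)h_j(\theta)$, where
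$$h_j(\theta)=\sum_ke(-\omega_j\theta_k)\,G(\theta-j/p-\theta_k).$$
Let $h=\max_\theta\sum_j|h_j(\theta)|$, attained at $\theta^*$. Averaging over the points $s/n$ and using Lemma 5.4 gives $h\gtrsim p\sqrt{M/p}=\sqrt{Mp}$.

For all complex $z_j$,
$$\max_y\operatorname{Re}\sum_jz_je(3^jy)\ge\tfrac12\sum_j|z_j|,$$
as is seen by integrating against the Riesz product $\prod_j(1+\cos(2\pi3^jy+\arg z_j))$. Hence some $\theta$ with $|\theta-\theta^*|\le1/(32n)$ satisfies $\operatorname{Re}\sum_je(\omega_j\theta)h_j(\theta^*)\ge h/2$.

With this $\theta$ fixed, the polynomial $y\mapsto\sum_je(\omega_j\theta)h_j(y)$ has degree less than $n$ and modulus at most $h$. By Bernstein's inequality, it changes by at most $\pi h/16$ between $\theta^*$ and $\theta$. Thus $H(\theta)\ge h/4$, and Lemma 5.1 applies. □

### 5.4 Discussion

The hard movies need not contain unusually large pictures. With $R=W/K$, every picture in Lemma 5.1 uses between $R/2$ and $3R/2$ bits.

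One range remains open for $\varepsilon\le1/2$. When $16\le r<\log^7M$, the bounds of Theorem 3.1 differ by a factor $O(\sqrt{1+\varepsilon\log r})=O(\sqrt{\log\log M})$. We have not optimized constants, and we make no claim about the gain for typical movies at small $M$.

## 6 Extensions

### 6.1 Longer Waits

When there are few copies, removing the waiting constraint altogether improves the buffer ratio by at most a constant factor over a slack of order $1/\log r$.

**Theorem 6.1** *If $r\ge\max\{16,M^3\}$, then $\rho\asymp\min\{M,\sqrt{M\log r}\}$ for every $\varepsilon\ge1/2$.*

**Proof:** Since $N/M\ge16$, some integer $D'\le D$ has slack between $1/4$ and $1/2$. Theorem 4.1 for $D'$ gives the upper bound. Case 1 of Lemma 5.2 and the proof of Theorem 5.1 give $\rho\gtrsim\sqrt M$ for arbitrary offsets, so we may assume that $r$ is large.

Let $F$ interpolate independent random signs linearly between $\lfloor N/K\rfloor$ equally spaced nodes of the circle. Its slope is at most $2/K$. For fixed real offsets and fixed $t$, the sum $F_\tau(t)=\sum_kF(t-\tau_k)$ involves at most $2M$ signs, with nonnegative weights of total $M$.

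Let $p=\min\{M,\lfloor(\log r)/20\rfloor\}$, and divide these signs into $p$ groups of size at most $3M/p$. By the Paley–Zygmund inequality, each group contributes at least half the Euclidean norm of its weights with probability at least $3/32$. By the Cauchy–Schwarz inequality, these norms sum to at least $\sqrt{Mp/3}$. Hence $F_\tau(t)\ge\sqrt{Mp}/4$ with probability at least $(3/32)^p\ge r^{-1/6}$. The same holds for $-F_\tau(t)$.

Each integer time shares signs with at most $9KM^2$ times, itself included. We can thus select $r/(9M)$ times with disjoint sets of signs. Consequently $\operatorname{osc}F_\tau<\sqrt{Mp}/2$ with probability at most $2\exp(-\sqrt r/9)$.

Rounding the offsets down to multiples of $K/(100M)$ changes $F_\tau$ by at most $1/50$ and leaves $\exp(O(r^{1/3}\log r))$ schedules. A union bound gives one $F$ with $\operatorname{osc}F_\tau\gtrsim\sqrt{Mp}$ for all schedules. Take $x=(W/4)F$. □

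### 6.2 Quality with a Smaller Buffer

The Digit Algorithm also helps when the buffer is too small for constant quality. Consider the hyperbolic model $f_i(q)=\alpha_i/q$, and let $\bar\alpha$ be the mean complexity. The constant scale that meets the bit budget is $q^*=\bar\alpha/R$.

Code all pictures shown at time $t$ with the scale $\sum_k\alpha_{t-\tau_k}/(MR)$. This uses exactly $MR$ bits per picture interval, so it is legal for every buffer of size at least $MR$. Any function on $\mathbb Z_N$ is the trace of some encoding, so we may apply Theorem 4.1 to $\alpha$ with $K=1$. For $N\ge16M$ and $0<\varepsilon\le1/2$, we obtain one $D$-schedule under which, for every such buffer, the lexicographically optimal allocation satisfies
$$\max Q\le q^*\left(1+O\left(\frac{\operatorname{osc}\alpha}{\bar\alpha}\sqrt{\frac{1/\varepsilon+\log(N/M)}M}\right)\right).$$
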